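# Sketching Earth-Mover Distance on Minor-Free Graphs in Subpolynomial Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that Earth-Mover distance on a known $n$-node planar graph, or on any graph that excludes a fixed minor, can be $(1+\epsilon)$-approximated from a linear sketch of size $\exp((\log n)^{7/8+o(1)})$. Here $\epsilon$ is any fixed constant and edge lengths are polynomially bounded. The $(1+\epsilon)$ sketch of McGregor and Stubbs grows linearly with the number of independent cycles. To our knowledge, no sketch of size $n^{o(1)}$ was known to achieve any constant factor, even on the grid. Combined with a simple lower bound, our result shows that a minor-closed class admits one-pass approximation schemes in $n^{o(1)}$ memory exactly when it is not the class of all graphs. The proof solves the dual transportation problem in $o(\log n)$ rounds of local averaging, and then simulates all the rounds from one non-adaptive sketch.

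## 1 Introduction

Let $A$ and $B$ be multi-sets of $k$ nodes in a graph $G$ with shortest-path metric $d$. Their *Earth-Mover distance* is
$$\mathrm{EMD}(A,B)=\min_{\pi}\sum_{a\in A}d(a,\pi(a)),$$
the minimum being over bijections $\pi:A\to B$. The graph is fixed in advance. We want to estimate this quantity from a few random linear measurements of $1_A-1_B$. Such measurements can be maintained in one pass over a stream of insertions and deletions.

Brody, Liang and Sun [4] gave a $(1+\epsilon)$ sketch of polylogarithmic size for the cycle. McGregor and Stubbs [16] obtained size $O(t\epsilon^{-2}\operatorname{polylog} nk)$ for any graph that becomes a tree when $t$ edges are deleted. This gives no saving on a typical planar or series-parallel graph, where $t=\Theta(n)$.

For such graphs, earlier small sketches lose accuracy. Embedding into $\ell_1$ gives an $O(\log n)$ approximation [6, 10], and no such embedding has constant distortion, even on the grid [17, 11]. For the grid, Andoni et al. [1] achieve a factor $O(1/\gamma)$ with size $n^{\gamma}$. A factor $1+\epsilon$ in subpolynomial space is known in the plane when the streaming model is augmented with a sorting primitive [3].

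### 1.1 Our Techniques and Results

Throughout, $G$ is connected, has $n\ge2$ nodes, and has edge lengths in $[1,\Delta]$. We put $L=\lceil\log_2(n\Delta)\rceil+1$. An *$\epsilon$-sketch* is a random linear map with a decoder that, for each fixed input, is accurate to a factor $1\pm\epsilon$ with probability at least $9/10$. Its *size* is its dimension. The graph, the random choices, and tables computed from these are read-only and are not counted as memory.

1. *Small treewidth:* Graphs of treewidth $w$ have $\epsilon$-sketches of size $\exp(O(\epsilon^{-3}L^{7/8}\log^4(wL)))$. See Section 3.

2. *Minor-free graphs:* Graphs that exclude a fixed minor have $\epsilon$-sketches of size $\exp(O(\epsilon^{-3}L^{7/8}\log^4L))$. This is $n^{o(1)}$ when $\epsilon$ is fixed and $\Delta\le\operatorname{poly}(n)$. See Section 4.

3. *Arbitrary graphs:* If deleting $t\geq 1$ edges leaves a connected graph that excludes a fixed minor, the preceding size grows by a factor $O(t\log 2k)$. Some unweighted graphs require $\Omega(n^{1/4})$ bits for $\epsilon<1/3$, which yields the characterization of minor-closed classes. See Section 5.

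We do not obtain polylogarithmic size, and we do not claim that the exponent $7/8$ is optimal.

**Technical Approach.** EMD is the maximum of a linear function over Lipschitz potentials. We run a first-order method for this problem on a separator tree of $G$. Each step needs only subtree sums, which can be sampled. Evaluating the final value recursively takes a number of samples that is exponential in the number of steps. Preconditioned transshipment methods such as Sherman's [19] take too many steps for this to be useful. The main task is to get below $\log n$ steps.

We do this with two constructions. The first is an exact penalty for the Lipschitz constraints whose smoothness depends only polylogarithmically on the treewidth. The second is a data-dependent Euclidean norm that has a tree-supported orthonormal basis and can be learned in one round. Together they give about $L^{3/4}$ steps. We then recover everything that the adaptive sampler inspects from a single linear sketch.

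Several ingredients have precedents. The penalty rests on Lipschitz truncation, as used by Hajłasz [13]. The norm resembles a hierarchical basis preconditioner [21]. The iteration uses optimistic mirror descent [18]. Recursive evaluation of gradient methods on trees appears in multistage stochastic programming [22]. The sketch uses precision sampling [2], which was applied to EMD in [1, 8].

## 2 Preliminaries

**Notation.** A *demand* is a vector $z\in\mathbb R^V$ whose entries sum to zero. Its norm is
$$\|z\|=\max\{\langle z,\phi\rangle:\phi\text{ is 1-Lipschitz}\}.$$
Thus $\mathrm{EMD}(A,B)=\|1_A-1_B\|$. For an ordered pair $e=(x,y)$ of distinct nodes, write $\nabla_e\phi=(\phi(x)-\phi(y))/d(x,y)$. We identify this functional with a demand.

By linear programming duality, if $z$ is supported on $U$, then $\|z\|$ is the least value of $\sum_e m_e$ over representations $z=\sum_e m_e\nabla_e$ with $m_e\ge0$ and pairs $e$ in $U$. A Lipschitz function on a subset extends to $V$ with the same constant. In a rooted tree, $v\preceq p$ means that $v$ is $p$ or a descendant of $p$.

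**Tools.** We use four known results.

**Theorem 1.**

(a) [5] *For every nonempty $U\subseteq V$ there is a random map $f:V\to U$ that fixes $U$ pointwise and satisfies $\mathbb E\,d(f(x),f(y))\le O(\log 2|U|)\,d(x,y)$.*

(b) [6, 10] *There is a linear map $\Pi$ with $\|z\|\le\|\Pi z\|_1\le O(\log n)\|z\|$ for all demands $z$.*

(c) [14] *A matrix of independent Cauchy entries with $\ell$ rows maps $y$ to $\ell$ independent Cauchy variables of scale $\|y\|_1$. The median of their absolute values is $(1\pm0.1)\|y\|_1$ with probability $1-e^{-\Omega(\ell)}$.*

(d) [7] *Count-Sketch, with $O(\theta^{-2}\log N)$ linear measurements of $X\in\mathbb R^N$, estimates all coordinates to within $\theta\|X\|_1$ with probability $0.99$. Each estimate is a median of signed measurements.*

## 3 Graphs of Small Treewidth

**Theorem 2.** *For $\epsilon\in(0,1/4]$, the norm $\|\cdot\|$ on a graph of treewidth at most $w$ has an $\epsilon$-sketch of size $\exp(O(\epsilon^{-3}L^{7/8}\log^4(wL)))$.*

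It suffices to achieve relative error $O(\epsilon)$. Let $\kappa=C\log(wL)$ for a large constant $C$. We may assume
$$\kappa^4/\epsilon^3\le L^{1/8},\tag{1}$$
since otherwise the claimed size allows us to store $z$.

### 3.1 Splitting the Demand

A graph of treewidth at most $w$ has a nonempty set of at most $w+1$ nodes that separates the remaining nodes into two sides, each with at most two thirds of the nodes. Recursing gives a binary tree of separators with at most $3L$ levels.

Replace each separator by a chain. This gives a tree on $V$, with a root $o$, in which every edge of $G$ joins comparable nodes. Let $\mathrm{anc}(x)$ consist of $x$ and its ancestors. It has at most $h=3L(w+1)$ elements. The highest node on a shortest $x$–$y$ path is an ancestor of the whole path. Hence every pair has a *hub*:
$$a\in\mathrm{anc}(x)\cap\mathrm{anc}(y),\qquad d(x,a)+d(a,y)=d(x,y).\tag{2}$$

Put $s=\lceil L^{1/8}\rceil$ and $s'=\lceil L^{3/4}\rceil$. Cutting the separator tree every $s$ levels partitions $V$ into *cells*. Cutting it every $ss'$ levels partitions $V$ into *blocks*, each a union of cells. The cells form a tree with at most $D=\Theta(L^{7/8})$ levels. The blocks form a tree with at most $K=\Theta(L^{1/8})$ levels.

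For a block $P$, let $\bar P$ be $P$ together with its ancestors, and let $V_P$ be $P$ together with its descendants. Set
$$b_0=2^{ss'}(w+1)+h,\qquad b_1=2^s(w+1)+h.$$
Then $|\bar P|\le b_0$, and $P$ has at most $b_0$ child blocks. By (1), $\log b_0=O(L^{7/8})$ and $\log b_1=O(L^{1/8})$. All of $L,K,D,\kappa,1/\epsilon$ are $O(b_1)$.

**Lemma 3.** *There are linear maps $J_P:\mathbb R^{\bar P}\to\mathbb R^V$ with the following properties.*

(a) *$J_P1=0$. The function $J_P\psi$ vanishes outside $V_P$, and its value at $x$ depends only on the values of $\psi$ on $\mathrm{anc}(x)\cap\bar P$.*

(b) *$\sum_PJ_P(\phi|_{\bar P})=\phi-\phi(o)$ for all $\phi$.*

(c) *If every $\psi_P$ is 1-Lipschitz, then the sum of $J_P\psi_P$ over the blocks of any one level is $\kappa$-Lipschitz.*

*Proof.* Let $I_0\phi$ be the constant $\phi(o)$. For $i\ge1$, let $I_i\phi$ equal $\phi$ on the first $i$ levels of blocks. For a block $Q$ of level $i+1$ and $x\in V_Q$, put $I_i\phi(x)=\mathbb E\,\phi(f_Q(x))$, where $f_Q$ is given by Theorem 1(a) for the chain $\bar Q\setminus Q$.

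Every edge lies within the first $i$ levels or within one set $V_Q\cup\bar Q$. On the latter set, $I_i\phi=\mathbb E\,\phi\circ f_Q$. So $I_i$ increases Lipschitz constants by a factor $O(\log h)\le\kappa/2$.

For $P$ of level $i$, define $J_P\psi=(I_i-I_{i-1})\psi$ on $V_P$ and zero elsewhere. This uses only values on $\bar P$. Part (a) is immediate, and (b) telescopes.

For (c), extend each $\psi_P$ to a 1-Lipschitz function on $V$. An edge lies either in the first $i-1$ levels, where the sum vanishes, or in one set $V_P\cup\bar P$, where the sum equals $(I_i-I_{i-1})\psi_P$. □

Define $z_P=J_P^{\mathsf T}z$. This is a demand supported on $\bar P$. By (b), and by (c) applied to optimal potentials,
$$z=\sum_Pz_P,\qquad\sum_P\|z_P\|\le\kappa K\|z\|.\tag{3}$$

Routing each $z_P$ optimally therefore gives a $\kappa K$-approximate flow. The next three subsections show how to get from such a flow to a $(1+O(\epsilon))$ estimate while inspecting very little of it. They use the following abstraction.

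An *arc* is an ordered pair of distinct comparable nodes. We write $\mathrm{anc}(e)$ for $\mathrm{anc}(x)$, where $x$ is the lower endpoint of $e$. A *weighted flow* consists of a finite family of arcs with amounts $m_e\ge0$, and a weight $M_v>0$ for every cell $v$. Each arc is stored at a cell that lies at or below the cell of its lower endpoint. We require:

- **(W1)** The weight of a cell is at most the weight of its parent.
- **(W2)** The arcs stored at $v$ have total amount at most $2M_v$.
- **(W3)** $\sum_{v\preceq p}M_v\le28DM_p$ for every cell $p$.

Let $M_*$ be the weight of the root cell, and put
$$\tilde z=\sum_em_e\nabla_e,\qquad m=\sum_em_e,\qquad\mu=m+M_*/L.$$

### 3.2 An Exact Penalty

A *scale* is a number $r\in\{1,2,4,\dots,2^L\}$. For a node $a$, let $\nu_{a,r}$ be the probability distribution on $\mathrm{anc}(a)$ that is proportional to $\exp(-d(a,u)/r)$. Let $\phi_r(a)=\sum_u\nu_{a,r}(u)\phi(u)$.

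A node may have up to $h$ nearby ancestors. The next lemma controls the averages at all of them with a loss that is only polylogarithmic in $h$.

**Lemma 4.** *For every node $x$ and scale $r$ there are numbers $\beta^{x,r}_u\ge0$, for $u\in\mathrm{anc}(x)$, such that $\sum_u\beta^{x,r}_ud(x,u)^2=O(\kappa^3r^2)$ and*
$$(\phi(x)-\phi_r(a))^2\le\sum_u\beta^{x,r}_u(\phi(x)-\phi(u))^2$$
*for all $\phi$ and all $a\in\mathrm{anc}(x)$ with $d(x,a)\le r$. Moreover, $|\phi(a)-\phi_r(a)|\le\kappa r$ whenever $\phi$ is 1-Lipschitz.*

*Proof.* Let $\beta_u$ be the maximum of $\nu_{a,r}(u)$ over these $a$. The displayed inequality follows from Jensen's inequality.

Put $\omega_u=\exp(-d(x,u)/r)$ and $Z_u=\sum_{u'\in\mathrm{anc}(u)}\omega_{u'}$. For $u\in\mathrm{anc}(a)$, the numerator of $\nu_{a,r}(u)$ is at most $3\omega_u$. Its denominator is at least $\max(1,Z_u/3)$. Thus $\beta_u=O(\omega_u/(1+Z_u))$.

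The $Z_u$ are the prefix sums of the $\omega_u$, so $\sum_u\beta_u=O(\log h)$. Nodes within distance $2r\ln h$ of $x$ therefore contribute $O(r^2\log^3h)$ to $\sum_u\beta_ud(x,u)^2$. Every other node contributes $O(r^2/h)$, because $\beta_u=O(\omega_u)$.

The same split gives $\sum_u\nu_{a,r}(u)d(a,u)=O(r\log h)$, which proves the last claim. □

Introduce variables $\tau_{a,r}\in[-1,1]$. A *test* for an arc $e$ consists of an endpoint $x$, a scale $r$, a node $a\in\mathrm{anc}(x)$ with $d(x,a)\le r$, and a sign. Its value is
$$g_j(\phi,\tau)=\pm\frac{\phi(x)-\phi_r(a)-\kappa r\tau_{a,r}}{d(x,a)+\epsilon r}.$$
Every arc also has a null test $g_0\equiv1$. An arc has $O(hL)$ tests in all. Let $\Gamma_e\ge1$ be the largest of their values, and define
$$F(\phi,\tau)=\sum_em_e\big(\nabla_e\phi-\lambda(\Gamma_e-1)\big),\qquad\lambda=5/\epsilon.$$

**Lemma 5.** *For all $\phi$ and $\tau$, $F(\phi,\tau)\le(1+6\epsilon)\|\tilde z\|$. There are a 1-Lipschitz $\phi^*$ with $\phi^*(o)=0$ and a $\tau^*$ such that $F(\phi^*,\tau^*)=\|\tilde z\|$.*

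*Proof.* Let $x\ne y$ be endpoints of arcs $e$ and $e'$, possibly with $e=e'$. Take their hub $a$ and a scale $r$ with $d(x,y)\le r<2d(x,y)$. The tests for $(x,a,r)$ and $(y,a,r)$ compare $\phi(x)$ and $\phi(y)$ with the same number. By (2),
$$|\phi(x)-\phi(y)|\le(1+4\epsilon)\max(\Gamma_e,\Gamma_{e'})\,d(x,y).\tag{4}$$

Call $e$ *good* if $\Gamma_e\le1+\epsilon$. By (4), the restriction of $\phi$ to the endpoints of good arcs extends to a function $\phi'$ with Lipschitz constant $(1+4\epsilon)(1+\epsilon)\le1+6\epsilon$. For good arcs, $\nabla_e(\phi-\phi')=0$. For the other arcs, (4) gives
$$\nabla_e(\phi-\phi')\le4\Gamma_e\le\lambda(\Gamma_e-1).$$
Hence $F(\phi,\tau)\le\langle\tilde z,\phi'\rangle\le(1+6\epsilon)\|\tilde z\|$.

For the second claim, let $\phi^*$ be an optimal potential for $\tilde z$, and set $\tau^*_{a,r}=(\phi^*(a)-\phi^*_r(a))/(\kappa r)$. This lies in $[-1,1]$ by Lemma 4, and it makes every $\Gamma_e$ equal to 1. □

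To measure how quickly the tests change, define the quadratic form
$$q_e(\phi)=\sum_{x\in e}\sum_r\sum_u\beta_u^{x,r}\frac{(\phi(x)-\phi(u))^2}{(\epsilon r)^2}.$$
By Lemma 4, it is a nonnegative combination of terms $(\nabla_{xu}\phi)^2$ with $x,u\in\mathrm{anc}(e)$, and its coefficients sum to $O(L\kappa^3/\epsilon^2)$. For every non-null test $j$ of $e$,
$$|g_j(\phi,0)|\le\sqrt{q_e(\phi)},\qquad|g_j(0,\tau)|\le\kappa/\epsilon,\qquad|\nabla_e\phi|\le2\sqrt{q_e(\phi)}.\tag{5}$$
The third bound follows from the first by the argument for (4), with $\tau=0$.

### 3.3 Maximizing in Few Rounds

We use the following model. In each *round*, every cell $p$ asks some queries. A query assigns a number $a_e$ to each arc stored in the subtree of $p$. With *accuracy* $\delta$, the answer is an arbitrary number in the range
$$\sum_em_ea_e\ \pm\ \delta\Big(M_p\sum_em_ea_e^2\Big)^{1/2}.\tag{6}$$
The number $a_e$ may depend on $G$, on $e$, and on the weights and earlier answers at the cells between the root and the cell that stores $e$.

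**Lemma 6.** *There is a procedure with rounds $0,\dots,T+1$, where $T=O(\epsilon^{-3}\kappa^4L^{3/4})$, whose last answer at the root is*
$$\|\tilde z\|\pm O(\epsilon)\big(\|\tilde z\|+\mu/(\kappa K)\big).$$
*Round 0 has accuracy $\delta_0=1/\operatorname{poly}(b_0)$, and the other rounds have accuracy $\delta=1/\operatorname{poly}(b_1)$. Each cell asks at most $\operatorname{poly}(b_0)$ queries per round.*

*Proof.* **Round 0: learning a norm.** Fix an arc $e$, a block $P$, and a term $(\nabla_{xu}\phi)^2$ of $q_e$. By Lemma 3, the functional $\psi\mapsto\nabla_{xu}J_P\psi$ is a demand of norm at most $\kappa$, supported on the chain $\mathrm{anc}(e)\cap\bar P$. Represent it optimally by pairs in that chain and apply the Cauchy–Schwarz inequality. Summing over the terms of $q_e$ gives coefficients $\omega_{e,P}(u,u')\ge0$, independent of the input, with
$$q_e(J_P\psi)\le\sum_{u,u'}\omega_{e,P}(u,u')(\nabla_{uu'}\psi)^2,\qquad\sum_{u,u'}\omega_{e,P}(u,u')=O(L\kappa^5/\epsilon^2).$$
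Here $(u,u')$ ranges over comparable pairs of distinct nodes in $\bar P$. The coefficients vanish unless the lower endpoint of $e$ is in $V_P$, which holds for at most $K$ blocks.

The top cell $p$ of $P$ queries every sum $W_P(u,u')=\sum_em_e\omega_{e,P}(u,u')$. By (W2) and (W3), the error is at most $\eta M_p$ for a known $\eta=\delta_0\operatorname{poly}(b_1)$. Adding $2\eta M_p$ to the answers gives numbers with $W_P<\tilde W_P\le W_P+3\eta M_p$.

Consider the space of families $\psi=(\psi_P)_P$ with $\psi_P\in\mathbb R^{\bar P}$ and $\psi_P(o)=0$. Give it the Euclidean norm
$$|\psi|^2=K\sum_P\sum_{u,u'}\tilde W_P(u,u')(\nabla_{uu'}\psi_P)^2,$$
and put $J\psi=\sum_PJ_P\psi_P$. At most $K$ blocks affect any one arc, so
$$\sum_em_eq_e(J\psi)\le|\psi|^2.\tag{7}$$
The family $\psi^*_P=\phi^*|_{\bar P}$ satisfies $J\psi^*=\phi^*$. For a suitable $\delta_0$,
$$|\psi^*|^2\le O(K^2L\kappa^5/\epsilon^2)\,m+3K\eta b_0^2\sum_pM_p=O(K^2L\kappa^5/\epsilon^2)\,\mu.\tag{8}$$

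**A local basis.** For each block $P$ and each $u\in\bar P\setminus\{o\}$, choose a unit vector $y$ in the $P$-component. Require that it be supported on $u$ and the descendants of $u$, and orthogonal to all vectors supported on the strict descendants of $u$. Vectors chosen for comparable nodes are orthogonal by construction. Vectors chosen for incomparable nodes are orthogonal because no comparable pair meets both supports. So these vectors form an orthonormal basis.

Assign $y$ to the cell containing $u$ if $u\in P$, and to the top cell of $P$ otherwise. Each cell receives at most $b_1$ vectors. By Lemma 3(a), $Jy$ vanishes outside the subtree of the cell of $y$. Assign $\tau_{a,r}$ to the cell containing $a$. An arc then involves only coordinates assigned to cells between it and the root.

**Rounds $1,\dots,T$.** Set
$$\gamma=\frac{\epsilon}{K\kappa^2\sqrt L},\qquad T=\Big\lceil\frac{K^2\kappa^4\sqrt L}{\epsilon^3}\Big\rceil.$$
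Start from $\psi^0=0$ and $\tau^0=0$. Let $g_e^t$ be the vector of test values of $e$ at $(J\psi^t,\tau^t)$, and let $Y_e^t=\sum_{i=1}^tg_e^i$.

In round $t$, each arc forms the distribution $\pi_e^t$ on its tests that is proportional to $\exp(\gamma(Y_e^{t-1}+g_e^{t-1}))$. These distributions define an affine function
$$\Phi_t(\psi,\tau)=\sum_em_e\Big(\nabla_eJ\psi-\lambda\Big(\sum_j\pi^t_e(j)g_j(J\psi,\tau)-1\Big)\Big)=\text{const}+\langle\alpha^t,\psi\rangle+\langle\chi^t,\tau\rangle.$$
The first inner product is the one belonging to $|\cdot|$. Each cell queries its own coordinates of $\alpha^t$ and $\chi^t$. From the answers $\tilde\alpha^t$ and $\tilde\chi^t$ we set
$$\psi^t=\psi^{t-1}+\frac{\tilde\alpha^t}{2\lambda\gamma},\qquad\tau^t=\operatorname{sign}\tilde\chi^t.$$
In round $T+1$ the root queries $F(J\bar\psi,\bar\tau)$, where bars denote averages over $t=1,\dots,T$. By the locality of the basis, all these queries are allowed in the model.

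**Errors in the answers.** For any unit vector $y$, we have $\langle\alpha^t,y\rangle=\sum_em_ea_e$ with $|a_e|\le2\lambda\sqrt{q_e(Jy)}$, by (5). By (7), $\sum_em_ea_e^2\le4\lambda^2$. Consequently
$$|\alpha^t|\le2\lambda\sqrt m,\qquad|\tilde\alpha^t-\alpha^t|^2\le4\lambda^2\delta^2b_1\sum_pM_p\le\delta^2\operatorname{poly}(b_1)\mu.$$
It follows that $|\psi^t|\le\operatorname{poly}(b_1)\sqrt\mu$ for all $t$.

A query for a coordinate of $\chi^t$ has $|a_e|\le\lambda\kappa/\epsilon$. By (W2) and (W3), $\|\tilde\chi^t-\chi^t\|_1\le\delta\operatorname{poly}(b_1)\mu$.

The final query has $a_e^2=O(\lambda^2)(q_e(J\bar\psi)+\kappa^2/\epsilon^2)$, so its error is also at most $\delta\operatorname{poly}(b_1)\mu$.

Put $\zeta=\epsilon\mu/(\kappa K)$. We can therefore choose $\delta=1/\operatorname{poly}(b_1)$ so that the final error is at most $\zeta$ and, for every $t$,
$$|\langle\alpha^t-\tilde\alpha^t,\psi^*-\psi^t\rangle|+|\langle\chi^t-\tilde\chi^t,\tau^*-\tau^t\rangle|\le\zeta.$$

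**Convergence.** The update rules give $\langle\tilde\chi^t,\tau^*-\tau^t\rangle\le0$ and
$$\langle\tilde\alpha^t,\psi^*-\psi^t\rangle=\lambda\gamma\big(|\psi^*-\psi^{t-1}|^2-|\psi^*-\psi^t|^2-|\psi^t-\psi^{t-1}|^2\big).$$
Also $\Phi_t(\psi^*,\tau^*)\ge F(\phi^*,\tau^*)=\|\tilde z\|$. Summing over $t$ gives
$$\sum_t\Phi_t(\psi^t,\tau^t)\ge T(\|\tilde z\|-\zeta)-\lambda\gamma|\psi^*|^2+\lambda\gamma\sum_t|\psi^t-\psi^{t-1}|^2.\tag{9}$$

Next let $\Psi(Y)=\gamma^{-1}\ln\sum_j\exp(\gamma Y_j)$. This function is convex, and its second derivative in a direction $y$ is at most $\gamma\|y\|_\infty^2$. Its gradient at $Y_e^{t-1}+g_e^{t-1}$ is $\pi_e^t$. Expanding around that point, we bound $\Psi(Y_e^t)$ from above and $\Psi(Y_e^{t-1})$ from below, and obtain
$$\Psi(Y_e^t)-\Psi(Y_e^{t-1})\le\langle\pi_e^t,g_e^t\rangle+\tfrac\gamma2\|g_e^t-g_e^{t-1}\|_\infty^2.$$
By (5), the last term is at most $\gamma q_e(J(\psi^t-\psi^{t-1}))+4\gamma\kappa^2/\epsilon^2$.

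We have $\Psi(0)=O(\kappa/\gamma)$. The tests are affine, so $\Psi(Y_e^T)\ge T\,\Gamma_e(J\bar\psi,\bar\tau)$. Multiply the last display by $\lambda m_e$, sum over $e$ and $t$, and use (7):
$$T\,F(J\bar\psi,\bar\tau)\ge\sum_t\Phi_t(\psi^t,\tau^t)-\lambda\gamma\sum_t|\psi^t-\psi^{t-1}|^2-O(\lambda m)\Big(\frac\kappa\gamma+\frac{T\gamma\kappa^2}{\epsilon^2}\Big).$$
When we substitute (9), the sums of squared steps cancel. By (8),
$$F(J\bar\psi,\bar\tau)\ge\|\tilde z\|-\zeta-O(\lambda\mu)\Big(\frac{\kappa}{\gamma T}+\frac{\gamma\kappa^2}{\epsilon^2}+\frac{\gamma K^2L\kappa^5}{\epsilon^2T}\Big).$$
Each of the three terms in parentheses is at most $\epsilon^2/(\kappa K)$, the middle one by (1). So $F(J\bar\psi,\bar\tau)\ge\|\tilde z\|-O(\zeta)$. Lemma 5 supplies the upper bound. □

### 3.4 Answering the Queries by Sampling

Let $\delta_t$ be the accuracy of round $t$, and give this round $R_t=O(D^2L/\delta_t^2)$ *labels*. For every label $\sigma$ and cell $v$, draw an independent uniform variable $U(\sigma,v)\in(0,1)$. A non-root cell $v$ *passes* $\sigma$ if
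$$U(\sigma,v)\le M_v/M_{\mathrm{parent}(v)}.$$

A *word* is a sequence of at most $D$ labels whose rounds never increase, and which uses at most one distinct label from each round. The number $S$ of words satisfies
$$\log S\le\sum_t\log\big((D+1)R_t\big)=O(\log b_0+T\log b_1)=O(\epsilon^{-3}\kappa^4L^{7/8}).\tag{10}$$
Let $v_0,\dots,v_j$ be the path from the root to a cell $v_j$. This cell is *reached* by the word $\sigma_1\cdots\sigma_j$ if $v_i$ passes $\sigma_i$ for every $i\ge1$. The root is reached by the empty word.

**Lemma 7.** *Fix a weighted flow. The expected number of reached cells is $O(SD)$. The queries of Lemma 6 can be answered so that, with probability $0.99$, all answers satisfy (6). Computing the last answer at the root requires only the arcs at reached cells and the weights of reached cells and their children.*

*Proof.* By (W1), a word of the right length reaches $v$ with probability $M_v/M_*$. The first claim follows from (W3).

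Consider a query at $p$ and a label $\sigma$ of its round. Let the *sample* consist of the cells $v\preceq p$ such that every cell after $p$ on the path from $p$ to $v$ passes $\sigma$. Let $f_v$ be the sum of $m_ea_e$ over the arcs stored at $v$. Then
$$Y=\sum_{v\text{ sampled}}f_vM_p/M_v$$
is an unbiased estimate of the queried sum.

Two cells $v,v'$ with lowest common ancestor $p'$ are both sampled with probability $M_vM_{v'}/(M_{p'}M_p)$. Therefore
$$\mathbb EY^2\le M_p\sum_{p'\preceq p}\frac{\big(\sum_{v\preceq p'}|f_v|\big)^2}{M_{p'}}\le28D^2M_p\sum_{v\preceq p}\frac{f_v^2}{M_v}\le56D^2M_p\sum_em_ea_e^2.$$
The second inequality uses Cauchy–Schwarz and (W3), and the third uses Cauchy–Schwarz and (W2).

The query depends only on the randomness of earlier rounds. So a median of means over the $R_t$ labels satisfies (6) except with probability $2^{-C'L}$, for any desired constant $C'$. There are $2^{O(L)}$ queries, and a union bound applies.

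Finally, call a cell *$t$-reached* if it is reached by a word that uses only rounds $\ge t$. We show by induction on $t$ that the round-$t$ answers at a $(t+1)$-reached cell $p$ can be computed from the stated data. Every cell $v$ in a round-$t$ sample from $p$ is $t$-reached, since we can extend the word of $p$ by copies of the sample's label. The numbers $a_e$ at $v$ need answers from rounds $t'<t$ at $v$ and its ancestors. Those cells are $t$-reached, hence $(t'+1)$-reached, so the induction hypothesis applies. Take $t=T+1$ and let $p$ be the root. □

### 3.5 Sketch Details

It remains to define a weighted flow from $z$ and to recover its reached part from non-adaptive measurements. Assume $z\ne0$, since the zero demand has a zero sketch.

**Records.** Put $N_P=\sum_{Q\preceq P}\|\Pi z_Q\|_1$. By (3), its value $N_*$ at the root block satisfies
$$\|z\|\le N_*\le O(L\kappa K)\|z\|.$$
Let $c_P$ be $3/2$ times a Cauchy sketch of $(\Pi z_Q)_{Q\preceq P}$ with $O(L)$ rows.

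Fix a minimum spanning tree of the metric $(\bar P,d)$, orient its edges, and expand $z_P$ in the corresponding basis of demands $\nabla_e$. This tree stretches distances by at most $b_0$. So the coefficient vector has $\ell_1$ norm at most $b_0\|z_P\|$.

The *record* $\rho_P$ consists of this coefficient vector and the vectors $c_Q$ for all children $Q$ of $P$. It is linear in $z$ and has $\operatorname{poly}(b_0)$ coordinates. With probability $0.97$,
$$N_P\le\operatorname{median}|c_P|\le2N_P\ \text{ for all }P,\qquad\sum_P\|\rho_P\|_1\le\operatorname{poly}(b_0)N_*.\tag{11}$$
The first part follows from Theorem 1(c). For the second, with probability $0.99$ no coordinate of any $c_P$ exceeds $O(nL)N_P$ in absolute value. Truncated at that value, each absolute value has mean $O(L)N_P$. Now apply Markov's inequality and $\sum_PN_P\le KN_*$. From here on, fix Cauchy matrices that satisfy (11).

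**The weighted flow.** We define the flow from randomly rounded records, so that approximate records will determine it exactly. Let $\theta=b_0^{-C''}$ for a large constant $C''$. Draw an independent uniform shift $\xi_P\in[0,1)$ for each block. Write $M_P$ for the weight of the top cell of $P$.

Set $M_*=\operatorname{median}|c_{\rm root}|$, and process the blocks from the top down as follows.

1. Round each coordinate of $\rho_P$ down to the grid $\theta M_P(\mathbb Z+\xi_P)$. This gives vectors $\tilde c_Q$ and a demand $\tilde z_P$ with $\|\tilde z_P-z_P\|\le\theta b_0M_P$.

2. For each child $Q$, set $M_Q=\min(M_P,\ \operatorname{median}|\tilde c_Q|+2\theta M_P)$.

3. By a fixed rule, represent $\tilde z_P$ optimally by pairs in $\bar P$. Split each pair at its hub, which also lies in $\bar P$. By (2), this gives arcs of total amount $\|\tilde z_P\|$. Store each arc at the cell of its lower endpoint if that endpoint is in $P$, and at the top cell of $P$ otherwise.

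4. For a cell $v$ of $P$, let $M'_v$ be the sum of $\theta M_P$, the amounts stored at $v$, and the weights $M_Q$ of the child blocks attached directly to $v$. If $v$ is not the top cell, set $M_v=\min(M_P,\sum M'_{v'})$, where the sum is over the cells $v'\preceq v$ of $P$.

**Lemma 8.** *This is a weighted flow, with $\|\tilde z-z\|\le\epsilon\|z\|$ and $\mu=O(\kappa K)\|z\|$.*

*Proof.* Rounding changes a median by at most $\theta M_P$. By induction, all weights are positive and
$$N_Q\le M_Q\le2N_Q+3\theta M_P.$$
Thus $\|\tilde z_P\|\le N_P+\theta b_0M_P\le2M_P$. Properties (W1) and (W2) now follow from steps 2 and 4.

Let $\Sigma_i$ be the sum of $M_Q$ over the blocks $Q$ that lie $i$ levels below $P$. Then $\Sigma_i\le2N_P+3\theta b_0\Sigma_{i-1}$, so $\Sigma_i\le4M_P$ for all $i$. Within any block $Q$ we have $\sum_vM'_v\le7M_Q$. Hence the descendants of the top cell of $P$ at any one depth have total weight at most $28M_P$.

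Now let $p$ be another cell of $P$. If $M_p=M_P$, the same bound applies. Otherwise $M_p$ equals the sum in step 4. Its descendants at one depth inside $P$ then weigh at most $M_p$. Its descendants at one depth below $P$ weigh at most $28\sum_QM_Q\le28M_p$, where $Q$ ranges over the child blocks below $p$. Summing over depths gives (W3).

Finally,
$$\sum_P\|\tilde z_P-z_P\|\le4K\theta b_0M_*\le\epsilon\|z\|.$$
With (3), this gives $m\le(\kappa K+\epsilon)\|z\|$. Also $M_*/L=O(\kappa K)\|z\|$. □

*Proof of Theorem 2.* Let $Z=100n\sum_tR_t$, so that $\ln Z=O(L)$. With probability $0.99$, every $U(\sigma,v)$ is at least $1/Z$.

For a block $P$ whose top cell has root path $v_0,\dots,v_j$, and a word $\boldsymbol\sigma$ of length $j$, put
$$\Lambda(\boldsymbol\sigma,P)=\prod_{i=1}^j\min\big(Z,\ 1/U(\sigma_i,v_i)\big).$$
These multipliers do not depend on $z$. Let $X$ be the concatenation of all the vectors $\Lambda(\boldsymbol\sigma,P)\rho_P$. **The sketch consists of $c_{\rm root}$ and a Count-Sketch of $X$** with an accuracy $\theta'$ chosen below.

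Each multiplier has mean at most $(1+\ln Z)^D$. By (11) and Markov's inequality, with probability $0.99$,
$$\|X\|_1\le\Xi M_*,\qquad\text{where }\ \Xi=S\,(1+\ln Z)^D\operatorname{poly}(b_0).$$

The decoder runs the computation of Lemma 7. When it enters a block $P$, it knows $M_P$ and a word $\boldsymbol\sigma$ that reaches the top cell of $P$. The passing conditions telescope to $\Lambda(\boldsymbol\sigma,P)\ge M_*/M_P$. Dividing the Count-Sketch estimates by this multiplier therefore gives each coordinate of $\rho_P$ to within $\theta'\Xi M_P$. The decoder applies steps 1–4 to these estimates.

The result is exactly the true arcs and weights, unless some coordinate of $\rho_P$ lies within $\theta'\Xi M_P$ of a grid point. The record $\rho_P$, the weight $M_P$, and the event that the top cell of $P$ is reached are all determined without $\xi_P$. So the probability that such a coordinate exists in any reached block is at most
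$$O(SD)\cdot\operatorname{poly}(b_0)\cdot\theta'\Xi/\theta.$$
This is at most $0.01$ for a suitable $1/\theta'=S\,\Xi\operatorname{poly}(b_0)$.

The weighted flow is independent of the variables $U$, so Lemma 7 applies to it. Outside events of total probability at most $0.08$, the decoder reproduces the procedure of Lemma 6 with valid answers. By Lemma 8, its output is $(1\pm O(\epsilon))\|z\|$.

The logarithm of the sketch size is $O(\log S+D\log L+\log b_0)$. By (10), this is $O(\epsilon^{-3}\kappa^4L^{7/8})$. □

### 3.6 Update Time, Post-Processing and Precision

An update adds one column of the sketch matrix. With probability $0.99$ only $O(SD)$ cells are reached. If answers are cached, the decoder then performs $\operatorname{poly}(S,b_0)$ real operations and table look-ups. So both running times satisfy a bound of the same form as the size.

Finite precision suffices. Express the sketch in the basis $1_x-1_o$. The multipliers are at most $Z^D$, so by the Cauchy tail bound all matrix entries are at most $2^{O(L^2)}$ in absolute value with probability $0.99$.

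Since $\|z\|_1\le2\|z\|$, rounding the entries to multiples of $2^{-C'L}$ changes each measurement by at most $2^{1-C'L}\|z\|$. The decoder reads the measurements only through medians. For large $C'$, the change is negligible compared with $\theta'\Xi M_*\ge2^{-O(L)}\|z\|$ and with the slack in the first part of (11).

Thus, for multi-sets of size at most $k$, each measurement takes $O(L^2+\log k)$ bits.

## 4 Minor-Free Graphs

Theorem 2 depends on the treewidth only through $\log^4(wL)$. We can therefore afford the following embedding. (Le [15] has since obtained a much smaller treewidth, which we do not need.)

**Theorem 9** (Cohen-Addad, Le, Pilipczuk and Pilipczuk [9, Theorem 1.1]). *Fix a graph $H$. If $G$ is $H$-minor-free, there is a random map $\iota$ from $V$ into a random weighted graph $G'$ of treedepth $\operatorname{poly}(L/\epsilon)$ such that, for all $x,y$,*
$$d_{G'}(\iota x,\iota y)\ge d(x,y)\quad\text{and}\quad\mathbb E\,d_{G'}(\iota x,\iota y)\le(1+\epsilon)d(x,y).$$

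**Theorem 10.** *Fix a graph $H$. For $\epsilon\in(0,1/4]$, Earth-Mover distance on any $H$-minor-free graph has an $\epsilon$-sketch of size*
$$\exp\big(O_H(\epsilon^{-3}L^{7/8}\log^4L)\big).$$

*Proof.* We may assume $\epsilon\ge1/L$, since otherwise we can store $z$. Draw $G'$ from Theorem 9. In its elimination forest, keep only the nodes of $\iota(V)$ and their ancestors. Join each comparable pair by an edge of length $d_{G'}$. By the argument for (2), this preserves the distances within $\iota(V)$. It leaves $n'\le n\operatorname{poly}(L)$ nodes.

Next cap all lengths at $n\Delta$, and raise them to at least $\epsilon/n'$. Distances still dominate $d$, and their expectations are at most $(1+2\epsilon)d$. After rescaling, the new graph has treewidth $\operatorname{poly}(L)$ and parameter $L'=O(L)$.

Let $z'$ be the image of $z$, measured in the original units. Then $\|z'\|\ge\|z\|$ always. Routing along an optimal representation of $z$ shows that $\mathbb E\|z'\|\le(1+2\epsilon)\|z\|$. By Markov's inequality, $\|z'\|\le(1+20\epsilon)\|z\|$ with probability $0.9$.

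Apply Theorem 2 to $z'$, rescale $\epsilon$, and take the median of a constant number of independent copies. □

## 5 Arbitrary Graphs

McGregor and Stubbs handle the edges outside a spanning tree by guessing the flow on them. Their argument applies with our sketch in place of the tree sketch.

**Corollary 11.** *Suppose that deleting $t\ge1$ edges from $G$ leaves a connected $H$-minor-free graph $G_0$. Then EMD between multi-sets of size $k$ has an $\epsilon$-sketch whose size is $O(t\log2k)$ times the bound of Theorem 10.*

*Proof.* Let the deleted edges be $u_iv_i$, with lengths $\ell_i$. Some optimal flow is integral and sends at most $k$ units along each edge. Hence
$$\mathrm{EMD}(A,B)=\min_{f\in\{-k,\dots,k\}^t}\ \sum_i\ell_i|f_i|+\Big\|1_A-1_B-\sum_if_i(1_{u_i}-1_{v_i})\Big\|_{G_0}.$$
By linearity, a sketch of $1_A-1_B$ gives a sketch of each demand on the right. The median of $O(t\log2k)$ copies is accurate for all $(2k+1)^t$ demands simultaneously with probability $9/10$. The decoder enumerates them and returns the minimum. □

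Some restriction on the graph is necessary. The following standard reduction shows this.

**Lemma 12.** *For infinitely many $n$ there is an unweighted $n$-node graph on which any one-pass $(1\pm\epsilon)$-approximation of EMD, with $\epsilon<1/3$ and $k\le n$, uses $\Omega(n^{1/4})$ bits.*

*Proof.* In the Boolean Hidden Matching problem, Alice has $x\in\{0,1\}^{2N}$. Bob has a perfect matching on $[2N]$ and a bit $b_{ij}$ for each of its edges. They are promised that $x_i\oplus x_j\oplus b_{ij}$ is the same on all edges. For even $N$, finding this value takes $\Omega(\sqrt N)$ bits of one-way communication, even with public randomness [20], building on [12].

Take the complete graph on $[2N]\times\{0,1\}$ and subdivide each edge once, so that $n=\Theta(N^2)$. Alice inserts the nodes $(i,x_i)$ into $A$. For each matching edge $ij$ and each $c\in\{0,1\}$, Bob inserts into $B$ the midpoint between $(i,c)$ and $(j,c\oplus b_{ij})$.

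If the common value is 1, then $A$ and $B$ can be matched along edges, and the distance is $2N$. If it is 0, then $N$ points of $B$ are at distance 3 from $A$, and the distance is at least $4N$. The approximation distinguishes these cases. □

Theorem 10, Section 3.6 and Lemma 12 together give the characterization.

**Corollary 13.** *Let $\mathcal G$ be a minor-closed class of graphs, and restrict attention to $k,\Delta\le\operatorname{poly}(n)$. The connected graphs of $\mathcal G$ admit one-pass $(1\pm\epsilon)$-approximations of EMD in $n^{o(1)}$ bits, for every fixed $\epsilon>0$, if and only if $\mathcal G$ is not the class of all graphs.*
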